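# SLIM under Finite Variance, Multiple Minima, and Unrestricted Iteration Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLIM estimates nonlinear GMM models by averaging $N$ mini-batch updates resampled from $n$ observations, with learning rates $\gamma_0t^{-a}$. Its functional central limit theorem is known for correctly specified models with a single stationary point, more than $2/(1-a)$ finite moments, and $N^{1-a}/n\to0$. We prove a functional limit theorem for the same algorithm that needs only finite variances and no relation between $n$ and $N$. It allows multiple minima, misspecification, and ergodic data. The centering contains a drift, which can be omitted under correct specification if $N^{1-a}=O(n)$, and this threshold is sharp. Beyond it, the estimator remains asymptotically normal and random-scaling intervals remain valid. We also give a necessary and sufficient condition for consistency, and show that a safeguard of polylogarithmic cost reduces the global requirement to identification.

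**Keywords:** generalized method of moments, stochastic approximation, functional central limit theorem, misspecification, random scaling

## 1 Introduction

Stochastic approximation (Robbins and Monro, 1951) replaces an expensive gradient by a cheap noisy one, and averaging the iterates restores a root-$N$ normal limit (Polyak and Juditsky, 1992). In the generalized method of moments (GMM) of Hansen (1982), the function to be minimized is
$$Q_n(\theta)=\tfrac12\|\bar g_n(\theta)\|^2,\qquad \bar g_n(\theta)=\frac1n\sum_{i=1}^n g(z_i,\theta),$$
whose gradient multiplies two sample means. Chen, Kim, Lee, Seo, Song and Zhong (2026), hereafter CKLSSZ, estimate the two factors from independent mini-batches. Their algorithm, SLIM, makes $N$ updates with learning rates $\gamma_0t^{-a}$, $a\in(1/2,1)$, and may revisit the sample many times.

The main result of CKLSSZ (their Theorems 1–3) is that SLIM is consistent from any bounded starting value and that its sampling and computational errors obey a joint functional central limit theorem (FCLT). The FCLT rests on three restrictions. The model must be correctly specified, with a criterion that has only one stationary point. Moments of order $2p>2/(1-a)>4$ must exist. Finally, $N^{1-a}/n$ must tend to zero. CKLSSZ leave open the distribution theory under multiple minima, misspecification, and serial dependence.

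This paper treats all three restrictions and the three open cases. The FCLT holds with $p=1$ and for arbitrary $n,N\to\infty$, around whichever minimum the algorithm selects, once a data-dependent drift is subtracted (Theorem 3). Under the assumptions of CKLSSZ with $p=1$, their original statement holds when $N^{1-a}=O(n)$, and it can fail for every faster sequence (Theorem 4). Asymptotic normality around the true parameter and the validity of their confidence interval need no growth condition (Theorem 2 and Corollary 1). SLIM is consistent exactly when the same recursion run on fresh population draws converges to the target, and with a simple safeguard it is consistent under identification (Theorem 1).

Related GMM algorithms make a single pass. Chen et al. (2025) treat linear instrumental variables. Nguyen (2026) proves an efficient FCLT for their nonlinear algorithm, using at least four moments and a monotonicity condition that holds near a consistent pilot estimate. For general stochastic approximation, Lee et al. (2022) and Li, Liang and Zhang (2026) give FCLTs with more than two moments. Pelletier (1998) and Dereich and Kassing (2023) give central limit theorems on the event of convergence to a given target. In these papers the mean field is fixed, whereas here it changes with $n$ at an arbitrary rate relative to $N$.

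Several of our tools are borrowed. They are lock-in estimates (Borkar, 2002), summation by parts for averaged iterates (Bach and Moulines, 2011), and the coupling bound for martingale projections (Wu, 2005). Nguyen (2026) also uses blocks to lower a moment condition, and Xie and Zhang (2022) center at a mean rather than a root for constant learning rates. The safeguard is a sequential form of the global searches in Robinson (1988) and Andrews (1997).

Section 2 describes the algorithm, Section 3 states the limit theory, Section 4 treats inference, and Section 5 concludes. Appendix A proves the main results. Appendix B states the supporting lemmas, which Appendix C proves.

## 2 SLIM and Its Population Counterpart

### 2.1 Setting

Let $\theta\in\mathbb R^d$ and $G(z,\theta)=\partial g(z,\theta)/\partial\theta'$, with sample mean $\bar G_n(\theta)$. Write $g(\theta)$ and $G(\theta)$ for population means, and put $Q(\theta)=\frac12\|g(\theta)\|^2$. A fixed weighting matrix can be absorbed into $g$.

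Call $\vartheta$ a *regular minimum* if $\nabla Q(\vartheta)=0$ and $\nabla^2Q(\vartheta)>0$, and let $\mathcal M$ be the countable set of such points. A true parameter $\theta_o$, with $g(\theta_o)=0$ and $G(\theta_o)$ of full column rank, belongs to $\mathcal M$. So do nondegenerate pseudo-true values and nondegenerate spurious minima.

### 2.2 Algorithm

At iteration $t$, SLIM draws $B=B_G+B_g$ observations from the sample. Let $\tilde G_t(\theta)$ average $G(\cdot,\theta)$ over the first $B_G$ draws, and let $\tilde g_t(\theta)$ average $g(\cdot,\theta)$ over the rest. The update and the estimator are
$$\theta_t^*=\theta_{t-1}^*-\gamma_tF_t(\theta_{t-1}^*),\qquad F_t(\theta)=\tilde G_t(\theta)'\tilde g_t(\theta),\qquad \bar\theta_N^*=\frac1N\sum_{t=1}^N\theta_t^*.\tag{1}$$

The *population recursion* $(\theta_t^\circ)$ is (1) with i.i.d. draws from the law of $z_1$ and the same initial distribution. Define
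$$\pi^\circ(\vartheta)=\mathbb P(\theta_t^\circ\to\vartheta),\qquad\vartheta\in\mathcal M.$$

**Optional safeguard.** Fix a compact set $\mathcal K$ with nonempty interior. After update $t=2^k$, $k\ge1$, draw $\zeta_k$ uniformly from $\mathcal K$. Draw also a fresh batch of $k^4$ observations, with mean moment function $\check g_k$. Replace $\theta_t^*$ by $\zeta_k$ if
$$\theta_t^*\notin\mathcal K\qquad\text{or}\qquad\|\check g_k(\zeta_k)\|<\|\check g_k(\theta_t^*)\|-1/k.$$
Neither the learning rate nor the average is reset. The extra cost is $O(\log^5N)$ moment evaluations.

## 3 Asymptotic Theory

Dimensions and batch sizes are fixed. We write $\mathbb P_n^*$ and $\mathbb E_n^*$ for probability and expectation given the data. Limits as $n,N\to\infty$ are along arbitrary pairs of sequences.

**Assumption 1 (Resampling and Learning Rates).** Given the data, all batch draws are independent and uniform on the sample. The initial value has a fixed law $\nu$ and is independent of the data and the draws. Also, $\gamma_t=\gamma_0t^{-a}$ with $\gamma_0>0$ and $a\in(1/2,1)$.

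**Assumption 2 (Data and Smoothness).** The sequence $(z_i)$ is stationary and ergodic, and $g(z,\cdot)$ is twice continuously differentiable. For each compact set $\mathcal C$, the envelope
$$e_{\mathcal C}(z)=\sup_{\theta\in\mathcal C}\{\|g(z,\theta)\|+\|G(z,\theta)\|+\|\nabla G(z,\theta)\|\}$$
satisfies $\mathbb E[e_{\mathcal C}(z_1)^2]<\infty$.

The results cover three cases. Each comes with a probability distribution $\pi$ on $\mathcal M$.

- **Case I (safeguard).** Assumptions 1 and 2 hold, and $Q$ has a unique minimizer over $\mathcal K$, which is interior and regular. Then $\pi$ is the point mass at that minimizer.
- **Case II (no safeguard).** Assumptions 1 and 2 hold and $\sum_{\vartheta\in\mathcal M}\pi^\circ(\vartheta)=1$. Then $\pi=\pi^\circ$.
- **Case III (the setting of CKLSSZ).** Their Assumptions 1–4 hold with $p=1$, on their convex parameter space $\Theta$ and with their bounded, possibly data-dependent, initial value. Then $\pi$ is the point mass at $\theta_o$.

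Around the points $\vartheta\in\mathcal M$, fix disjoint closed balls $U_\vartheta$ on which $\nabla^2Q>0$. In Cases I and III, take the ball around the target inside $\mathcal K$ and $\Theta$, respectively. Let $A_\vartheta=\{\bar\theta_N^*\in U_\vartheta\}$ be the event that $\vartheta$ is selected.

**Theorem 1 (Consistency and Selection).** *Let $n,N\to\infty$.*

*(i) In each of Cases I–III, $\mathbb P_n^*(A_\vartheta)\to\pi(\vartheta)$ in probability, and both $\theta_N^*$ and $\bar\theta_N^*$ converge in distribution to $\pi$.*

*(ii) Under Assumptions 1 and 2 and without the safeguard, $\theta_N^*$ and $\bar\theta_N^*$ are both consistent for $\vartheta\in\mathcal M$ if and only if $\pi^\circ(\vartheta)=1$.*

Conditions (A4.6)–(A4.8) of CKLSSZ impose local convexity, a gradient bounded away from zero elsewhere, and global growth bounds. Case I assumes none of them. For the unmodified algorithm, the next result gives primitive conditions that permit saddle points and several minima.

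Write $g_i=g(z_i,\theta)$, $G_i=G(z_i,\theta)$, $\mu=g(\theta)$, $G=G(\theta)$ and $\Omega=\operatorname{Var}(g_i)$. Under population draws, $F_t(\theta)-G'\mu$ is the sum of the uncorrelated terms $G'(\tilde g_t-\mu)$, $(\tilde G_t-G)'\mu$ and $(\tilde G_t-G)'(\tilde g_t-\mu)$. Its variance is therefore
$$\Sigma(\theta)=\frac{\operatorname{Var}(G'g_i)}{B_g}+\frac{\operatorname{Var}(G_i'\mu)}{B_G}+\frac{\mathbb E[(G_i-G)'\Omega(G_i-G)]}{B_gB_G}.\tag{2}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, without the safeguard. Suppose that:*

*(a) for some $M<\infty$, $\nabla^2Q\le MI$ and $\|\nabla Q\|^2+\operatorname{tr}\Sigma\le M(1+Q)$ on $\mathbb R^d$;*

*(b) $Q$ has finitely many stationary points, and $\liminf_{\|\theta\|\to\infty}\|\nabla Q(\theta)\|>0$;*

*(c) at each stationary point $s\notin\mathcal M$, $\nabla^2Q(s)$ has an eigenvector $v$ with a negative eigenvalue and $v'\Sigma(s)v>0$.*

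*Then Case II holds. Moreover, SLIM is consistent for $\vartheta\in\mathcal M$ for all $\nu$ and $\gamma_0$ if and only if $\vartheta$ is the only local minimizer of $Q$.*

Avoidance of saddle points goes back to Pemantle (1990) and Brandière and Duflo (1996). We include a proof under our weak smoothness and moment conditions, using two coupled paths as in Jin et al. (2021).

Now fix $\vartheta$ with $\pi(\vartheta)>0$. Put $H=\nabla^2Q(\vartheta)$ and $\Sigma=\Sigma(\vartheta)$, and let $\hat\theta_n$ minimize $Q_n$ over $U_\vartheta$. In Cases I and III, $\hat\theta_n$ is the full-sample GMM estimator with probability approaching one.

**Assumption 3 (Sampling Limit).** The vector $\sqrt n\{\bar g_n(\vartheta)-g(\vartheta),\ \bar G_n(\vartheta)-G(\vartheta)\}$ has a centered normal limit.

It follows that $\sqrt n\,\nabla Q_n(\vartheta)\to_d\mathcal N(0,\Gamma)$ for some $\Gamma$. For i.i.d. data the assumption is automatic, and $\Gamma=\operatorname{Var}(G'g_i+G_i'\mu)$ at $\vartheta$, as in Hall and Inoue (2003). Some statements use the following optional condition.

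**Condition (H).** On $U_\vartheta$, $\|\nabla G(z,\theta)-\nabla G(z,\tilde\theta)\|\le L(z)\|\theta-\tilde\theta\|^\varsigma$, where $\mathbb E L(z_1)<\infty$ and $\varsigma>(1-a)/a$.

The exponent $\varsigma=1$ is admissible for every $a$.

**Theorem 2 (CLT).** *Consider any of Cases I–III, with Assumption 3. Suppose that $g(\vartheta)=0$ or that (H) holds. If $n,N\to\infty$ and $N/(n+N)\to\lambda\in[0,1]$, then, conditionally on $A_\vartheta$,*
$$\sqrt{\frac{nN}{n+N}}\,(\bar\theta_N^*-\vartheta)\to_d\mathcal N\big(0,\ H^{-1}\{\lambda\Gamma+(1-\lambda)\Sigma\}H^{-1}\big).$$

The main result describes the whole path. Let $W$ be a standard Wiener process and $Z$ an independent standard normal vector. Let $\rightsquigarrow$ denote weak convergence in the uniform norm on $[0,1]$. Define
$$\omega(x)=\sup_n\ \sup\{\|\nabla\bar G_n(\theta)-\nabla\bar G_n(\tilde\theta)\|:\ \theta,\tilde\theta\in U_\vartheta,\ \|\theta-\tilde\theta\|\le x\}.$$
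Almost surely, $\omega(x)\to0$ as $x\to0$ (Lemma 1).

**Theorem 3 (FCLT).** *Consider any of Cases I–III, with Assumption 3. There are vectors $b_{n,t}$, which depend on the data but not on $N$ or the algorithmic draws, with the following properties.*

*(i) As $n,N\to\infty$, conditionally on $A_\vartheta$,*
$$\begin{pmatrix}\sqrt n(\hat\theta_n-\vartheta)\\[2pt] N^{-1/2}\sum_{t=1}^{\lfloor Nr\rfloor}(\theta_t^*-\hat\theta_n-b_{n,t})\end{pmatrix}\rightsquigarrow\begin{pmatrix}H^{-1}\Gamma^{1/2}Z\\[2pt] H^{-1}\Sigma^{1/2}W(r)\end{pmatrix}.$$

*(ii) Almost surely, for all large $n$ and all $N$,*
$$D_{n,N}:=\frac1{\sqrt N}\sum_{t=1}^N\|b_{n,t}\|\le C\Big\{N^{1/2-a}+\|\bar g_n(\hat\theta_n)\|\,N^{(1-a)/2}\,\omega(N^{-a/2})\Big\}.$$

*(iii) The drift $b_{n,t}$ can be omitted from (i) if (H) holds. It can also be omitted if $g(\vartheta)=0$ and $N^{1-a}=O(n)$.*

**Remark 1 (Comparison with CKLSSZ).** In Case III, $\mathbb P(A_{\theta_o})\to1$, and $(H,\Gamma,\Sigma)$ equals their $(G_o'G_o,\ G_o'\Omega_oG_o,\ \Sigma_o)$. Theorem 3 therefore contains their Theorems 2 and 3, which require $p>1$ and $p>1/(1-a)$. Second moments cannot be dispensed with, since the limit is defined by them. For a run of length $N=n^k$, their FCLT needs more than $\max\{4,2k\}$ moments. Part (iii) needs two, for any admissible $a\ge1-1/k$.

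The growth condition in part (iii) is the best possible.

**Theorem 4 (Sharpness).** *Fix $a$, $\gamma_0$, $B_G$ and $B_g$. Let $N=N_n\to\infty$ satisfy $\limsup_nN^{1-a}/n=\infty$. There is a model with bounded i.i.d. data, satisfying Assumptions 1–4 of CKLSSZ for every $p$, in which $\sqrt N\,|\bar\theta_N^*-\hat\theta_n|\to\infty$ in probability along a subsequence.*

## 4 Random Scaling Inference

Random scaling (Kiefer, Vogelsang and Bunzel, 2000; Lee et al., 2022) studentizes with the path itself, so the drift might be expected to invalidate it. For a scalar parameter it does not. For a row vector $R$ and $\beta>0$, define
$$V_N=\frac1{N^2}\sum_{s=1}^N\Big\{\sum_{t=1}^sR(\theta_t^*-\bar\theta_N^*)\Big\}^2,\qquad \mathrm{CI}(\beta)=\Big[R\bar\theta_N^*\pm\mathrm{cv}\sqrt{(\beta/n+1/N)V_N}\Big].$$
Here $\mathrm{cv}$ is the $1-\alpha$ quantile of $|Z|/(\int_0^1\bar W^2)^{1/2}$, for scalar $Z$ and an independent Brownian bridge $\bar W$. The interval of CKLSSZ is $\mathrm{CI}(B_g)$.

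**Corollary 1.** *Consider any of Cases I–III with i.i.d. data, and let $\sigma^2=RH^{-1}\Sigma H^{-1}R'>0$. Suppose that either $g(\vartheta)=0$ and $\beta\ge B_g$, or (H) holds and $\beta\ge B_G+B_g$. Then*
$$\liminf_{n,N\to\infty}\mathbb P\big(R\vartheta\in\mathrm{CI}(\beta)\mid A_\vartheta\big)\ge1-\alpha.$$

**Remark 2 (Misspecification).** Replacing $B_g$ by $B=B_G+B_g$ thus makes the interval robust to misspecification, and no smaller constant does. Take $g(z,\theta)=(\theta+B_gz,\ 1+B_Gz\theta)'$ with $z$ standard normal. Proposition 1 and (H) apply, with $\vartheta=0$, $H=1$, $\Sigma=B$ and $\Gamma=B^2$. When $N/n\to\infty$, the effective critical value is $\mathrm{cv}\sqrt{\beta/B}$. For $\beta=B_g=B_G$, the 95% value $6.747$ becomes $4.77$, below the 90% value $5.323$ (Abadir and Paruolo, 1997).

## 5 Conclusion

Once SLIM has been captured by a regular minimum, finite variances determine its fluctuations for any number of iterations. Which minimum captures it is decided by the population recursion. The results are asymptotic, and the safeguard may need a number of checks that is exponential in $d$. We have not treated the second-order refinement of CKLSSZ, nonsmooth moments, or growing dimension.

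## Appendix A. Proofs of Main Results

We use the notation and lemmas of Appendix B. In particular, $U=U_\vartheta$ has radius $\rho$, and $I_T=\{\|\theta_T^*-\vartheta\|<\rho/4\}$. The event $J_T$ is that $\theta_t^*\in U$ for all $t\ge T$, with no replacement after time $T$. On $J_T$, the algorithm coincides with the projected recursion $(x_t)$ started from $\theta_T^*$.

### A.1 Proof of Theorem 1

For fixed $t$, $\theta_t^*=O_p(1)$ by induction. Indeed, $F_t$ is $O_p(1)$ uniformly on bounded sets, by Assumption 2 or, in Case III, by condition (A4.4) of CKLSSZ. We next show in each case that, if $\pi(\vartheta)>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Big\{\mathbb E|\mathbb P_n^*(I_T)-\pi(\vartheta)|+\mathbb P(I_T\setminus J_T)\Big\}=0.\tag{A.1}$$
Without the safeguard, Lemma 2 handles the second term.

*Case I.* Work conditionally on the data, with $n$ large. Since $\bar g_n\to g$ uniformly on $\mathcal K$, $\hat\theta_n$ minimizes $\|\bar g_n\|$ over $\mathcal K$. For the same reason, there are $\delta>0$ and $\eta\in(0,\rho/4)$ such that
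$$\|\bar g_n(\theta)\|\ge\|\bar g_n(\zeta)\|+\delta\quad\text{if }\theta\in\mathcal K,\ \|\theta-\vartheta\|\ge\rho/4,\ \|\zeta-\vartheta\|\le\eta.$$
Also $\mathbb E_n^*\|\check g_k(\theta)-\bar g_n(\theta)\|^2\le Ck^{-4}$ for $\theta\in\mathcal K$.

Suppose that $\|\zeta_k-\vartheta\|\le\eta$, that $1/k<\delta/3$, and that the batch errors at the compared points are below $\delta/3$. Then $I_{2^k}$ occurs, whatever the current iterate. Thus, for all large $k$, $I_{2^k}$ has probability at least some $p_0>0$ given the history before check $k$.

Given the history up to time $2^k$ and $I_{2^k}$, the event $J_{2^k}$ can fail in two ways. The recursion without checks may leave $U$, which Lemma 2 controls. Otherwise, some check $j>k$ triggers when applied to $x_{2^j}$. Because
$$\|\bar g_n(\zeta_j)\|\ge\|\bar g_n(\hat\theta_n)\|\ge\|\bar g_n(x_{2^j})\|-C\|x_{2^j}-\hat\theta_n\|,$$
this requires the two batch errors and $C\|x_{2^j}-\hat\theta_n\|$ to sum to more than $1/j$. By Lemma 3(ii),
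$$\|x_{2^j}-\hat\theta_n\|_2\le C\gamma_{2^j}^{1/2}+2\rho\exp(-c2^j\gamma_{2^j}/4)\le Cj^{-2}.$$
Check $j$ therefore triggers with probability at most $Cj^{-2}$, and $J_{2^k}$ fails with conditional probability at most $C/k$.

Consider the first $j\in(k,2k]$ at which $I_{2^j}$ occurs. Since $J_T$ increases with $T$, we obtain
$$\mathbb P_n^*(J_{4^k})\ge1-(1-p_0)^k-C/k.$$
Hence $\mathbb P_n^*(J_T)\to1$, uniformly over large $n$. Lemma 3(ii), started at time $\lfloor T/2\rfloor$, gives the same for $I_T$. This proves (A.1).

*Case II.* Regard $(g(z_i,\cdot),G(z_i,\cdot))$ as an element of the Polish space of continuous functions with locally uniform convergence. By the ergodic theorem, applied to a countable convergence-determining class, its empirical law converges weakly to its population law almost surely. For fixed $T$, $\theta_T^*$ is a continuous function of $\theta_0^*$ and $BT$ independent draws of this element. Hence the conditional law of $\theta_T^*$ converges weakly to the law of $\theta_T^\circ$, and almost surely
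$$\mathbb P(\|\theta_T^\circ-\vartheta\|<\rho/4)\le\liminf_n\mathbb P_n^*(I_T)\le\limsup_n\mathbb P_n^*(I_T)\le\mathbb P(\|\theta_T^\circ-\vartheta\|\le\rho/4).$$
As $T\to\infty$, the lower limit of the left side is at least $\pi^\circ(\vartheta)$ by Fatou's lemma. The upper limit of the right side is at most $\pi^\circ(\vartheta)$ by Lemmas 2 and 3(iv). This proves (A.1) with $\pi^\circ(\vartheta)$ for every $\vartheta\in\mathcal M$, without using $\sum\pi^\circ=1$.

*Case III.* Theorem 1 of CKLSSZ states that $\theta_N^*\to\theta_o$ in probability as $n,N\to\infty$ under their assumptions with $p\ge1$. This gives (A.1). Their Lemma 1 states that the full-sample estimator is consistent, so it equals $\hat\theta_n$ with probability approaching one.

*Conclusion.* By Lemma 3(ii) and tightness of the first $T$ iterates, $\theta_N^*$ and $\bar\theta_N^*$ converge to $\vartheta$ in probability on $J_T$. By (A.1), $\lim_T\limsup_{n,N}\mathbb P(I_T\setminus A_\vartheta)=0$ and $\liminf\mathbb P(A_\vartheta)\ge\pi(\vartheta)$. The events $A_\vartheta$ are disjoint and $\pi$ has mass one. Hence $\mathbb P(A_\vartheta)\to\pi(\vartheta)$, and
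$$\lim_{T\to\infty}\limsup_{n,N\to\infty}\mathbb P(I_T\,\triangle\,A_\vartheta)=0\quad\text{if }\pi(\vartheta)>0.\tag{A.2}$$
Part (i) and sufficiency in (ii) follow. Conversely, consistency gives $\lim_T\liminf_n\mathbb P(I_T)=1$, and the argument for Case II identifies this limit as $\pi^\circ(\vartheta)$. ∎

### A.2 Proof of Proposition 1

All draws here are population draws. We condition on the initial value, drop the superscript $\circ$, and put $h=\nabla Q$ and $\xi_t=F_t(\theta_{t-1})-h(\theta_{t-1})$.

*Step 1: convergence.* By (a),
$$\mathbb E[Q(\theta_t)\mid\mathcal F_{t-1}]\le Q(\theta_{t-1})-\gamma_t\|h(\theta_{t-1})\|^2+M^2\gamma_t^2\{1+Q(\theta_{t-1})\}.$$
By the Robbins–Siegmund theorem, almost surely $Q(\theta_t)$ is bounded and $\sum\gamma_t\|h(\theta_{t-1})\|^2<\infty$. The martingale $\sum\gamma_t\xi_t$ then has finite predictable variation and converges. In particular, $\theta_t-\theta_{t-1}\to0$.

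Let $O_\eta$ be the open $\eta$-neighborhood of the stationary points. By (b), $\|h\|$ is bounded away from zero outside $O_\eta$. Thus $O_\eta$ is visited infinitely often, and $\sum\gamma_t\|h(\theta_{t-1})\|1\{\theta_{t-1}\notin O_\eta\}<\infty$. The displacement since the last visit consists of one increment and tail segments of two convergent series, so it tends to zero. As $\eta$ is arbitrary and the increments vanish, $\theta_t$ converges to a single stationary point.

*Step 2: two paths separate near a saddle.* Let $s\notin\mathcal M$ be stationary and $H_s=\nabla^2Q(s)$. Let $P$ project orthogonally onto the negative eigenspaces of $H_s$, and let $-\ell$ be its largest negative eigenvalue. Put $m(D)=\|PD\|^2/\|D\|^2$, with $m(0)=0$.

The function $m$ is lower semicontinuous. By (c) and Fatou's lemma, there are $r\in(0,1/2]$, $p_0>0$ and a ball $O$ around $s$ such that
$$\mathbb P\{m(F_1(x)-F_2(x))>r\}\ge p_0\quad\text{for all }x\in O.$$
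Shrink $O$ so that $\|\nabla^2Q-H_s\|\le\ell r/4$ on it.

Run two paths on the same draws from time $T$, with difference $D_t$ and $m(D_T)>r$. Let $\tau\ge T$ be the first time that a path is outside $O$ or $m(D_t)<r/2$. For $T<t\le\tau$, put $u=D_{t-1}/\|D_{t-1}\|$ and $e_t=(D_t-D_{t-1})/\|D_{t-1}\|$. Then
$$\big\|\mathbb E[e_t\mid\mathcal F_{t-1}]+\gamma_tH_su\big\|\le\gamma_t\ell r/4,\qquad\mathbb E[\|e_t\|^2\mid\mathcal F_{t-1}]\le C\gamma_t^2.$$
The gradient $\nabla m(u)=2\{Pu-m(u)u\}$ has norm at most one, and $-\nabla m(u)'H_su\ge2\ell m(u)\{1-m(u)\}$. Hence $\nabla m(u)'\mathbb E[e_t\mid\mathcal F_{t-1}]\ge0$ when $m(u)\in[r/2,r]$.

The function $\Psi=(r-m)_+^2$ is bounded, scale invariant, and has a Lipschitz gradient near the unit sphere. So $\Psi(u+e)\le\Psi(u)+\nabla\Psi(u)'e+C\|e\|^2$ for all $e$. It follows that $\mathbb E[\Psi(D_t)\mid\mathcal F_{t-1}]\le\Psi(D_{t-1})+C\gamma_t^2$ for $t\le\tau$. Since $\Psi(D_T)=0$,
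$$\mathbb P\{\tau<\infty,\ m(D_\tau)<r/2\}\le C\sum_{t>T}\gamma_t^2.$$

Next let $w_t=(Pu)'e_t/\|Pu\|^2$, so that $\|PD_t\|\ge(1+w_t)\|PD_{t-1}\|$. For $t\le\tau$, $w_t$ has conditional mean at least $\ell\gamma_t/2$ and conditional second moment at most $C\gamma_t^2$. Almost surely on $\{\tau=\infty\}$, therefore, $\sum w_t=\infty$ and $\sum w_t^2<\infty$. This gives $\|D_t\|\to\infty$, which is impossible in $O$. Thus both paths stay in $O$ forever with probability at most $C\sum_{t>T}\gamma_t^2$.

*Step 3: avoidance.* Let $q_T(x)$ be the probability of staying in $O$ forever from $\theta_T=x\in O$. Start two paths at $x$, with independent draws for one step and common draws afterward. Step 2 gives
$$2q_T(x)-1\le1-p_0+C\sum_{t>T}\gamma_t^2.$$
Hence $\sup_xq_T(x)\le1-p_0/4$ for large $T$. By Lévy's zero–one law, each event $\{\theta_t\in O\text{ for all }t\ge k\}$ is null. The limit in Step 1 therefore lies in $\mathcal M$, which is Case II.

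By (c), $\mathcal M$ is the set of local minimizers. If $\mathcal M=\{\vartheta\}$, then $\pi^\circ(\vartheta)=1$. If $\mathcal M$ contains another point, start there with $\gamma_0$ small. Lemmas 2 and 3(iv) then give $\pi^\circ(\vartheta)<1$. Theorem 1(ii) completes the proof. ∎

### A.3 Proofs of Theorems 2 and 3

*Theorem 3(i).* Let $S_{n,N}$ denote the process in the statement. We prove a slightly stronger claim. Let $f_{n,N}$ be functionals on $\ell^\infty[0,1]$ that may depend on the data, with sup norms and Lipschitz constants bounded by a nonrandom constant. For $W$ independent of the data,
$$\mathbb E[f_{n,N}(S_{n,N})1_{A_\vartheta}]-\pi(\vartheta)\,\mathbb E[f_{n,N}(H^{-1}\Sigma^{1/2}W)]\to0.\tag{A.3}$$

Fix $T\ge t_0$ and put
$$M_T(r)=-H_n^{-1}N^{-1/2}\sum_{t=T}^{\lfloor Nr\rfloor}F_{t+1}(\hat\theta_n).$$
By Lemma 5 and tightness of the first $T$ iterates, $\sup_r\|S_{n,N}(r)-M_T(r)\|1_{J_T}=o_p(1)$.

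Given the data, the summands of $M_T$ are i.i.d., centered, and independent of $I_T$. By Lemma 1(ii), they satisfy the Lindeberg condition and their variance tends to $\Sigma$. Donsker's theorem for triangular arrays gives $M_T\rightsquigarrow H^{-1}\Sigma^{1/2}W$ for almost every data sequence. Weak convergence to a separable limit is uniform over bounded Lipschitz classes, so
$$\mathbb E_n^*[f_{n,N}(M_T)1_{I_T}]-\mathbb P_n^*(I_T)\,\mathbb E_n^*[f_{n,N}(H^{-1}\Sigma^{1/2}W)]\to0\quad\text{a.s.}$$
Take expectations and let $T\to\infty$, using (A.1) and (A.2). This proves (A.3).

Expanding $h_n(\hat\theta_n)=0$ around $\vartheta$ gives $\sqrt n(\hat\theta_n-\vartheta)=-H^{-1}\sqrt n\,h_n(\vartheta)+o_p(1)$. Part (i) follows from (A.3) with $f_{n,N}=f(\sqrt n(\hat\theta_n-\vartheta),\cdot)$, for bounded Lipschitz $f$.

*Theorem 3(ii).* Since $U$ is convex, $\omega(x)\le(1+x/\eta)\omega(\eta)$. Take $\eta=N^{-a/2}$. Lemmas 1(iii) and 3(ii) give
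$$\|b_{n,t}\|\le C\gamma_t+C\|\bar g_n(\hat\theta_n)\|\,\omega(\eta)\,(\gamma_t^{1/2}+\gamma_t/\eta).$$
Sum over $t\le N$.

*Theorem 3(iii).* Under (H), $\omega(N^{-a/2})=O(N^{-a\varsigma/2})$ almost surely, so $D_{n,N}\to0$. If $g(\vartheta)=0$, then $\|\bar g_n(\hat\theta_n)\|\le\|\bar g_n(\vartheta)\|=O_p(n^{-1/2})$. Hence
$$D_{n,N}=o_p\big(1+\sqrt{N^{1-a}/n}\big).\tag{A.4}$$

*Theorem 2.* The normalized error equals
$$\sqrt{\tfrac N{n+N}}\,\sqrt n(\hat\theta_n-\vartheta)+\sqrt{\tfrac n{n+N}}\,S_{n,N}(1)$$
plus a term of norm at most $\min\{1,\sqrt{n/N}\}D_{n,N}$. This term is $o_p(1)$ under (H), and also under (A.4). Apply Theorem 3(i). ∎

### A.4 Proof of Theorem 4

*The model.* Put $\epsilon_k=1/(20\,k!)$ and $\lambda_0=1$. For $n=n_k$ and $N=N_{n_k}$, define
$$\lambda_k=(k\gamma_N)^{-1/2},\qquad L_k=\epsilon_k\sqrt{N\gamma_N/k}.$$
Since $N^a/n\ge N^{1-a}/n$ and the latter is unbounded, we can choose $n_1<n_2<\cdots$ successively so that
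$$L_k\ge k\sqrt{n_k},\qquad\lambda_k\ge\sqrt{n_k}\ge\lambda_{k-1}.$$
Let $z=(u,v)$ be uniform on $[-1,1]^2$, let $\Theta=\mathbb R$ and $\theta_0^*=0$, and set
$$g(z,\theta)=(\theta-u,\ \phi(\theta)-v)',\qquad\phi(\theta)=\sum_{j\ge1}\epsilon_j\lambda_j^{-2}(1-\cos\lambda_j\theta).$$
Then $\phi\in C^2$, $|\phi|\le0.2$, and $|\phi'|,|\phi''|\le0.1$. With batch means $\tilde u_t$ and $\tilde v_t$,
$$F_t(\theta)=\theta-\tilde u_t+\phi'(\theta)\{\phi(\theta)-\tilde v_t\},\qquad \tfrac12\le Q_n''\le2.$$
The data and the first two derivatives of $g$ are bounded, and $Q_n$ is strongly convex. The assumptions of CKLSSZ thus hold for every $p$, with $\theta_o=0$ and $\Omega_o=I/3$. Take $U=[-2,2]$. The update maps $U$ into itself when $\gamma_t\le1$, so the projection in the reference recursion $(y_t)$ is inactive.

*Moments.* Let $\Delta_t=y_t-\hat\theta_n$ and $w_t=\mathbb E_n^*\Delta_t^2\le C\gamma_t$. On $U$, $F_t$ is bounded, and its variance is at least $1/(4B_g)$ for large $n$. Hence
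$$\mathbb E_n^*\Delta_t^4\le(1-2\gamma_t)\mathbb E_n^*\Delta_{t-1}^4+C\gamma_t^3,\qquad w_t\ge(1-4\gamma_t)w_{t-1}+\gamma_t^2/(4B_g).$$
The first inequality gives $\mathbb E_n^*\Delta_t^4\le C\gamma_t^2$ by induction. The second gives
$$4w_{t-1}\ge\gamma_t/(4B_g)-(w_t/\gamma_t-w_{t-1}/\gamma_{t-1}).$$
Summing, $\sum_{t\le N}w_t\ge c_1N\gamma_N$ for some $c_1>0$ and all large $N$.

*The drift.* Put $s_n=\phi(\hat\theta_n)-\bar v_n$. For $\Delta=\theta-\hat\theta_n$,
$$\kappa_n(\theta)=s_n\sum_j\epsilon_jr_j(\theta)+O(\Delta^2),\qquad r_j(\theta)=\frac{\sin\lambda_j\theta-\sin\lambda_j\hat\theta_n}{\lambda_j}-\Delta\cos\lambda_j\hat\theta_n.$$
Choose $\delta\in(0,1)$ with $a(1+\delta/2)<1$. By Taylor's theorem,
$$|r_j|\le\min\{\lambda_j\Delta^2,\,2|\Delta|\},\qquad\big|r_k+\tfrac12\lambda_k\Delta^2\sin\lambda_k\hat\theta_n\big|\le\lambda_k^{1+\delta}|\Delta|^{2+\delta}.$$
At $n=n_k$, consider $N^{-1/2}\sum_{t\le N}\sum_j\epsilon_j\mathbb E_n^*r_j(y_t)$. It has four parts.

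- The terms $j<k$ contribute at most $C\lambda_{k-1}\le CL_k/k$.
- The terms $j>k$ contribute at most $C(\epsilon_k/k)\sqrt{N\gamma_N}=CL_kk^{-1/2}$.
- The Taylor remainder for $j=k$ contributes at most $CL_kk^{-\delta/2}$.
- The quadratic term for $j=k$ has modulus at least $\frac12c_1L_k|\sin\lambda_k\hat\theta_n|$.

Since $H_n\le2$, it follows that
$$\Big|N^{-1/2}\sum_{t\le N}b_{n,t}\Big|\ge\tfrac14|s_n|L_k\{c_1|\sin\lambda_k\hat\theta_n|-o(1)\}-o(1).\tag{A.5}$$

The first-order condition is $\bar u_n=\chi(\hat\theta_n)$, where $\chi(\theta)=\theta+\phi'(\theta)\{\phi(\theta)-\bar v_n\}$. Here $\chi(0)=0$ and $\chi'\in[1/2,2]$. So $\hat\theta_n=O_p(n^{-1/2})$ and $\sqrt n\,s_n\to_d\mathcal N(0,1/3)$. Hence $|s_n|L_k\to\infty$ in probability.

By Fourier inversion, the density of $\bar u_n$ is at most $C\sqrt n$. Conditioning on $\bar v_n$ gives a bound of the same form for the density of $\hat\theta_n$. Since $\lambda_k\ge\sqrt n$, the set $\{|\theta|\le M/\sqrt n,\ |\sin\lambda_k\theta|\le\eta\}$ has length at most $C(M+1)\eta/\sqrt n$. Thus $1/|\sin\lambda_k\hat\theta_n|=O_p(1)$.

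The right side of (A.5) therefore diverges in probability, while $S_{n,N}(1)=O_p(1)$ by Theorem 3(i). ∎

### A.5 Proof of Corollary 1

First, $\Gamma\le\beta\Sigma$. When $\mu=0$, this is immediate from (2). In general it follows from (2) and $(x+y)^2\le B(x^2/B_g+y^2/B_G)$.

Put $\tau=(\beta/n+1/N)^{-1}$. For a scalar path $f$, let
$$\mathcal Bf=N^{-1/2}\big(f(s/N)-(s/N)f(1)\big)_{s=1}^N\in\mathbb R^N,$$
so that $\|\mathcal Bf\|\le2\|f\|_\infty$. The interval misses $R\vartheta$ exactly when
$$\big|X_n+\sqrt{\tau/N}\,RS_{n,N}(1)\big|-\mathrm{cv}\,\|\mathcal B(RS_{n,N})+e_n\|>0.$$
Here $e_n\in\mathbb R^N$ is the contribution of the drift, and $X_n=\sqrt\tau R(\hat\theta_n-\vartheta+N^{-1}\sum_{t\le N}b_{n,t})$. Both depend only on the data. As in the proof of Theorem 2, $X_n=\sqrt\tau R(\hat\theta_n-\vartheta)+o_p(1)$.

The left side is uniformly Lipschitz in $S_{n,N}$, however large $e_n$ is. Compose it with a Lipschitz function between $1_{[0,\infty)}$ and $1_{[-\eta,\infty)}$, and apply (A.3). The conditional probability of a miss is at most
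$$\mathbb P\Big\{\mathrm{cv}\,\|\sigma\mathcal BW+e_n\|\le\big|X_n+\sqrt{\tau/N}\,\sigma W(1)\big|+\eta\Big\}+o(1),$$
where $W$ is now scalar.

Anderson's (1955) inequality states that $\mathbb P(\|Y+e\|\le x)\le\mathbb P(\|Y\|\le x)$ for a centered Gaussian vector $Y$. Since $\mathcal BW$ is independent of $W(1)$ and the data, we may replace $e_n$ by zero in the upper bound.

Along any subsequence on which $\tau/N$ converges, $X_n+\sqrt{\tau/N}\,\sigma W(1)$ has a centered normal limit. Its variance is at most $\sigma^2$, because $\Gamma\le\beta\Sigma$. Also $\|\mathcal BW\|^2\to\int_0^1\bar W^2$. Letting $\eta\downarrow0$ bounds the limiting miss probability by $\alpha$. ∎

## Appendix B. Technical Setup and Supporting Lemmas

### B.1 Setup

Fix $\vartheta\in\mathcal M$, and choose $c>0$ with $\nabla^2Q\ge2cI$ on $U=U_\vartheta$. Put $h_n=\nabla Q_n$, $H_n=\nabla^2Q_n(\hat\theta_n)$, and
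$$\kappa_n(\theta)=h_n(\theta)-H_n(\theta-\hat\theta_n),\qquad\Lambda_t=\sup_U(\|F_t\|+\|\nabla F_t\|).$$
Given the data, the $F_t$ are i.i.d. with mean $h_n$, and $F_t$ is independent of the history $\mathcal F_{t-1}$. The local analysis uses Assumption 2 only on $U$. In Case III, this follows from Assumption 3 and conditions (A4.1), (A4.4) and (A4.5) of CKLSSZ.

The lemmas hold under $\mathbb P_n^*$, for almost every data sequence and all large $n$. Their $o_p$ statements also hold unconditionally, by bounded convergence. We write $\|\cdot\|_2$ for the $L^2(\mathbb P_n^*)$ norm. Constants $C$ do not depend on $n$, $N$, $t$ or $T$, while $C_T$ may depend on $T$.

With $K$ as in Lemma 1, fix $t_0\ge1$ such that
$$\gamma_t\le\min\{1,\ c/K,\ 1/(2c)\},\qquad\gamma_t^{-1}-\gamma_{t-1}^{-1}\le c/4\qquad(t>t_0).\tag{B.1}$$
Put $\varphi_{s,t}=\prod_{k=s+1}^t(1-c\gamma_k/2)$. A *projected recursion* started at time $T\ge t_0$ satisfies
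$$x_t=\Pi_U\{x_{t-1}-\gamma_tF_t(x_{t-1})\},\qquad t>T,$$
where $\Pi_U$ is the Euclidean projection and $x_T\in U$ is $\mathcal F_T$-measurable. The *reference recursion* $(y_t)$ is the one with $y_{t_0}=\hat\theta_n$. The drift in Theorem 3 is
$$b_{n,t}=-H_n^{-1}\,\mathbb E_n^*\kappa_n(y_t),$$
with $b_{n,t}=0$ if $t<t_0$ or $H_n$ is singular.

### B.2 Key Lemmas

**Lemma 1.** *(i) $\hat\theta_n\to\vartheta$, $H_n\to H$ and $\omega(0+)=0$. For large $n$, $h_n(\hat\theta_n)=0$, $\|\hat\theta_n-\vartheta\|\le\rho/8$, and $\nabla^2Q_n\ge cI$ on $U$.*

*(ii) $\Lambda_t^2$ is uniformly integrable over $n$, and $\mathbb E_n^*\Lambda_t^2\le K$ for a nonrandom $K$. The variance of $F_t(\hat\theta_n)$ tends to $\Sigma$.*

*(iii) On $U$, $\|\nabla\kappa_n(\theta)\|\le C\|\theta-\hat\theta_n\|+C\|\bar g_n(\hat\theta_n)\|\,\omega(\|\theta-\hat\theta_n\|)$ and $\|\nabla\kappa_n(\theta)\|\le C$.*

The next two lemmas also hold for population draws, with $\vartheta$ in place of $\hat\theta_n$.

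**Lemma 2.** *Start (1) at time $T\ge0$ within distance $\rho/4$ of $\vartheta$. The probability that it ever leaves $U$ is at most $C\sum_{t>T}\gamma_t^2$, where $C$ depends only on $K$ and $\rho$.*

**Lemma 3.** *Let $(x_t)$ and $(\tilde x_t)$ be projected recursions started at time $T\ge t_0$ and driven by the same draws.*

*(i) $\|x_t-\tilde x_t\|_2\le\varphi_{T,t}\|x_T-\tilde x_T\|_2$, and $\sum_{t\ge T}\varphi_{T,t}\le4/(c\gamma_T)$.*

*(ii) $\|y_t-\hat\theta_n\|_2\le C\gamma_t^{1/2}$, and $\|x_t-\hat\theta_n\|_2\le C\gamma_t^{1/2}+2\rho\varphi_{T,t}\le C_T\gamma_t^{1/2}$.*

*(iii) For fixed $T$, $\max_{T\le t\le N}\|x_t-\hat\theta_n\|/\gamma_t=o_p(\sqrt N)$ as $n,N\to\infty$.*

*(iv) Under population draws, $x_t\to\vartheta$ almost surely.*

Part (iii) is what reduces the moment requirement to finite variance. The next lemma removes the restriction on $N$, because it bounds the fluctuation of the nonlinear remainder rather than its size.

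**Lemma 4.** *If $f:U\to\mathbb R^d$ has Lipschitz constant $L_f$, then*
$$\Big\|\max_{k\le N}\Big\|\sum_{t=t_0}^k\{f(y_t)-\mathbb E_n^*f(y_t)\}\Big\|\Big\|_2\le CL_f\sqrt N.$$

**Lemma 5.** *For fixed $T\ge t_0$, as $n,N\to\infty$,*
$$\max_{T\le k\le N}\Big\|\sum_{t=T}^k\{\theta_t^*-\hat\theta_n-b_{n,t}+H_n^{-1}F_{t+1}(\hat\theta_n)\}\Big\|\,1_{J_T}=o_p(\sqrt N).$$

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 1

The ergodic theorem in the separable Banach space $C^2(U)$ gives $\bar g_n\to g$ in that space almost surely. This implies (i), since a uniformly convergent sequence of continuous functions on $U$ is equicontinuous.

For (ii), apply the ergodic theorem to $e_U^21\{e_U>m\}$ for each integer $m$. This shows that $e_U^2$ is uniformly integrable under the empirical distributions. Up to a constant, $\Lambda_t$ is bounded by the product of two independent batch means of $e_U$. Averages and independent products preserve uniform integrability of squares.

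The variance of $F_t(\vartheta)$ is the sample analogue of (2), which converges to $\Sigma$. Finally, $\|F_t(\hat\theta_n)-F_t(\vartheta)\|\le\Lambda_t\|\hat\theta_n-\vartheta\|$.

For (iii), use $\nabla\kappa_n(\theta)=\nabla^2Q_n(\theta)-\nabla^2Q_n(\hat\theta_n)$ and $\nabla^2Q_n=\bar G_n'\bar G_n+\sum_j\bar g_{nj}\nabla^2\bar g_{nj}$. Both $\bar g_n$ and $\bar G_n$ are bounded and Lipschitz on $U$, uniformly over large $n$. ∎

### C.2 Proof of Lemma 2

Consider one update, projected or not, from $x_{t-1}\in U$. Put $\Delta_t=x_t-\hat\theta_n$ and $\xi_t=F_t(x_{t-1})-h_n(x_{t-1})$. Strong convexity and nonexpansiveness of $\Pi_U$ give
$$\|\Delta_t\|^2\le(1-2c\gamma_t)\|\Delta_{t-1}\|^2-2\gamma_t\Delta_{t-1}'\xi_t+\gamma_t^2\Lambda_t^2.\tag{C.1}$$
Here $\xi_t$ is a martingale difference with conditional second moment at most $K$.

Let $\tau$ be the exit time. We have $\|\Delta_T\|\le3\rho/8$, and $\|\Delta_\tau\|>7\rho/8$ if $\tau<\infty$. Exit therefore requires
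$$2\sup_k\Big|\sum_{T<t\le k\wedge\tau}\gamma_t\Delta_{t-1}'\xi_t\Big|+\sum_{t>T}\gamma_t^2\Lambda_t^2>\rho^2/2.$$
Apply Doob's inequality to the first term and Markov's inequality to the second. ∎

### C.3 Proof of Lemma 3

(i) Each step multiplies the mean squared distance by at most $1-2c\gamma_t+K\gamma_t^2\le(1-c\gamma_t/2)^2$. By (B.1),
$$\varphi_{T,t-1}/\gamma_{t-1}-\varphi_{T,t}/\gamma_t\ge(c/4)\varphi_{T,t-1}.$$
Summing proves the second claim. The same inequality shows that $\varphi_{T,t}\le\gamma_t/\gamma_T$.

(ii) By (B.1), $\gamma_t/\gamma_{t-1}\ge1-c\gamma_t/4$. Hence
$$(1-2c\gamma_t)\gamma_{t-1}\le(1-c\gamma_t)\gamma_t,\qquad(1-2c\gamma_t)\gamma_t^{-2}\le\gamma_{t-1}^{-2}.\tag{C.2}$$
Induction in (C.1) gives $\|y_t-\hat\theta_n\|_2^2\le K\gamma_t/c$. Now compare $x_t$ with $y_t$ using (i).

(iii) Put $u_t=\|\Delta_t\|^2/\gamma_t^2$ and $m_t=-2\Delta_{t-1}'\xi_t/\gamma_t$. By (C.1) and (C.2),
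$$u_t\le u_{t-1}+m_t+\Lambda_t^2.$$
By (ii), $\mathbb E_n^*u_t\le C_Tt^a$ and $\mathbb E_n^*m_t^2\le C_Tt^a$. By Doob's inequality, the partial sums of $m_t$ up to time $N$ are uniformly $O_p(N^{(1+a)/2})=o_p(N)$.

Fix an integer $q$, and cut $[T,N]$ into $q$ blocks of length at most $N/q+1$. At the $q$ left endpoints, $u_t=O_p(N^a)=o_p(N)$. By uniform integrability and the weak law for triangular arrays, the sum of $\Lambda_t^2$ over each block is at most $KN/q+o_p(N)$. Hence $\max_tu_t/N\le K/q+o_p(1)$, and $q$ is arbitrary.

(iv) By (C.1), $\|\Delta_t\|^2+K\sum_{s>t}\gamma_s^2$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by (ii). ∎

### C.4 Proof of Lemma 4

For $t_0<s\le t$, let
$$d_{s,t}=\mathbb E_n^*[f(y_t)\mid\mathcal F_s]-\mathbb E_n^*[f(y_t)\mid\mathcal F_{s-1}].$$
Let $(\tilde y_t)$ be the reference recursion with $F_s$ replaced by an independent copy. Then $d_{s,t}=\mathbb E_n^*[f(y_t)-f(\tilde y_t)\mid\mathcal F_s]$ and $\|y_s-\tilde y_s\|_2\le2\sqrt K\gamma_s$. Lemma 3(i) gives
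$$\|d_{s,t}\|_2\le CL_f\gamma_s\varphi_{s,t}.$$

The centered sum up to $k$ equals $\sum_{l\ge0}\sum_{t_0<s\le k-l}d_{s,s+l}$. Split the range of $s$ into blocks $(S,2S]$, with $S=2^jt_0<N$. For a fixed block and lag $l$, the terms are martingale differences in $s$, and $\varphi_{s,s+l}\le\varphi_{2S,2S+l}$. By Doob's inequality, their maximal partial sum has $L^2$ norm at most
$$CL_f\sqrt S\,\gamma_S\,\varphi_{2S,2S+l}.$$
By Lemma 3(i), summing over $l$ gives at most $CL_f\sqrt S\,\gamma_S/\gamma_{2S}\le CL_f\sqrt S$. Summing over the blocks gives $CL_f\sqrt N$. ∎

### C.5 Proof of Lemma 5

Let $(x_t)$ be the projected recursion with $x_T=\Pi_U\theta_T^*$, and define $\Delta_t$ and $\xi_t$ as in C.2. On $J_T$, $x_t=\theta_t^*$ and the projection is inactive. Hence
$$H_n\Delta_t=\gamma_{t+1}^{-1}(\Delta_t-\Delta_{t+1})-\xi_{t+1}-\kappa_n(x_t),\qquad t\ge T.$$
We sum the three terms over $T\le t\le k$. All bounds below are uniform in $k\le N$.

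The first term sums to
$$\frac{\Delta_T}{\gamma_{T+1}}-\frac{\Delta_{k+1}}{\gamma_{k+1}}+\sum_{t=T+1}^k(\gamma_{t+1}^{-1}-\gamma_t^{-1})\Delta_t.$$
By Lemma 3(ii) and (iii), this is $O(1)+o_p(\sqrt N)+O_p(N^{a/2})$.

In the second term, $\xi_{t+1}-F_{t+1}(\hat\theta_n)$ is a martingale difference with second moment at most $K\|\Delta_t\|_2^2\le C_T\gamma_t$. Its partial sums are $O_p(N^{(1-a)/2})$.

In the third term, we may replace $x_t$ by $y_t$, since $\sum_{t\ge T}\mathbb E_n^*\|\kappa_n(x_t)-\kappa_n(y_t)\|\le C_T$ by Lemma 3(i). Fix $\eta\in(0,\rho/2)$. Let $f$ be $\kappa_n$ composed with the projection onto the ball of radius $\eta$ around $\hat\theta_n$. By Lemma 1(iii),
$$L_f\le C\{\eta+\omega(\eta)\},\qquad\|\kappa_n(\theta)-f(\theta)\|\le C(\|\theta-\hat\theta_n\|-\eta)_+\le C\|\theta-\hat\theta_n\|^2/\eta.$$
Lemmas 3(ii) and 4 then give
$$\frac1{\sqrt N}\,\mathbb E_n^*\max_{k\le N}\Big\|\sum_{t=T}^k\{\kappa_n(y_t)-\mathbb E_n^*\kappa_n(y_t)\}\Big\|\le C\{\eta+\omega(\eta)\}+\frac C\eta N^{1/2-a}.$$
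The right side does not depend on $n$, and it vanishes as $N\to\infty$ and then $\eta\downarrow0$.

Combine the three terms and multiply by $H_n^{-1}$, whose norm is at most $1/c$. Since $b_{n,t}=-H_n^{-1}\mathbb E_n^*\kappa_n(y_t)$, the lemma follows. ∎
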